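# A Short Proof of the CoPRAM Guarantee for Recovering Sparse Signals from Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the recovery of an $s$-sparse vector $x^*\in\mathbb R^n$ from $m$ Gaussian magnitudes $y_i=|\langle a_i,x^*\rangle|$. The main theorem of Jagatap and Hegde states that their algorithm CoPRAM, a spectral initialization followed by alternating minimization, converges linearly to $\pm x^*$ once $m\ge Cs^2\log(mn)$.

We give a short proof from textbook inequalities. The initialization is analyzed with one entrywise estimate and two comparisons. For the descent, we dominate the error caused by wrong signs by a convex function, which needs to be checked only at the vertices of a polytope. The proof uses no chaining, no count of wrong signs and no eigenvector perturbation theorem.

We also show that the original statement is false when $s=o(\log\log n)$. The correct condition is $m\ge Cs\max\{s,\log\log n\}\log(mn)$, which is the original one whenever $s\ge\log\log n$. If the initialization clips its weights, the same proof gives the original bound for every $s$.

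## I. Introduction

### A. Motivation

Sparse phase retrieval asks for an $s$-sparse vector $x^*\in\mathbb R^n$, given
$$y_i=|\langle a_i,x^*\rangle|,\qquad i=1,\dots,m,$$
where the $a_i$ are independent standard Gaussian vectors. The CoPRAM algorithm of Jagatap and Hegde [1] first computes a sparse spectral estimate. It then alternates between guessing the missing signs and running the sparse solver CoSaMP [2].

The guarantee for CoPRAM has two parts. With $O(s^2\log(mn))$ samples, the initial estimate is close to $\pm x^*$ [1, Thm. IV.1]. With $O(s\log(n/s))$ samples, the iteration contracts near $\pm x^*$ [1, Thm. IV.2].

The analysis is much heavier than the algorithm. The first part sorts the coordinates into three classes, and then uses a matrix concentration lemma and the $\sin\Theta$ theorem. The second imports its key estimate from [3], where it is obtained by generic chaining. We address the following:

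> **Question.** *Can both parts be derived briefly from textbook concentration inequalities?*

### B. Our contributions

1. We prove the initialization guarantee from a single entrywise estimate (Theorem IV.1). As in [1], nothing is assumed about the sizes of the nonzero coefficients.

2. We prove the descent guarantee, with any prescribed contraction factor (Theorem IV.2). The phase error bound and the analysis of CoSaMP are both proved in full.

3. We show that [1, Thm. IV.1] fails for $s=o(\log\log n)$, and that our sample size has the right order there (Proposition IV.4). This is the only range of $s$ in which our sample size for the unmodified algorithm has larger order than the one in [1].

**Table I.** Ingredients of the proofs.

| Step | Earlier proofs | This paper |
|---|---|---|
| Support estimate | Separate tail bounds on and off the support [1] | Entrywise bound; compare two traces |
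| Eigenvector | Matrix concentration and $\sin\Theta$ theorem [1] | The same bound; compare two Rayleigh quotients |
| Phase error | Smoothed indicator with chaining [3] or a fine net [4]; or a count of bad rows with a bound on all small sets of rows [5], [6] | One convex function, checked at finitely many points |

### C. Techniques

***Initialization.*** The algorithm solves two maximization problems. It selects the $s\times s$ principal submatrix of largest trace, and then the vector of largest Rayleigh quotient in that submatrix. Suppose the data matrix is entrywise within $\eta$ of its mean. Then each objective is within $s\eta$ of its mean, so each maximization loses at most $2s\eta$. It suffices to make $\eta$ a small multiple of $1/s$.

***Descent.*** Put $h=x-x^*$. The sign of measurement $i$ can be wrong only if $y_i\le|\langle a_i,h\rangle|$. The resulting error is therefore at most twice
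$$\big(2|\langle a_i,h\rangle|-y_i\big)_+ .$$
This expression is convex in $h$ and vanishes at $h=0$. A bound at the vertices of a polytope thus extends to the whole polytope, and shrinks linearly toward the origin. There is no discretization error to control.

### D. Paper organization

Section II reviews related work and Section III fixes notation. Section IV states the algorithm and the results, and Section V discusses their scope. Appendices A and B contain the proof of the guarantee. Appendix C contains counterexamples, on which that proof does not depend. Appendix D states the three textbook results that we use.

## II. Related work

### A. Prior work

CoPRAM combines the alternating minimization of Netrapalli, Jain and Sanghavi [7] with CoSaMP. Our Lemma B.2 is a condensed form of the argument of Needell and Tropp [2]; see also [8, Ch. 6].

The initialization descends from diagonal thresholding in sparse PCA [9], [10], which was adapted to phase retrieval in [11], [12]. Pairing an entrywise error bound with the $\ell_1$ norm of a sparse vector is a standard device in sparse PCA. Truncated spectral weights were used by Chen and Candès [13].

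Two approaches to the phase error are known to us. The first replaces the indicator of a wrong sign by a Lipschitz function. Zhang, Zhou, Liang and Chi [4] then use a fine net and bound the approximation error. Soltanolkotabi [3] uses a radial convexity property of his surrogate to pass to a sphere, and applies chaining there. His argument is the closest to ours, and the ideas of a Lipschitz majorant and of radial scaling come from these two papers. Our change is to choose a majorant that is convex in all directions. That sparse vectors lie in a multiple of the convex hull of a small set is well known [14].

The second approach shows that few rows are affected, and then bounds the contribution of every small set of rows. Waldspurger [5, Lemma 3.3] does this for dense complex signals. Tan and Vershynin [6] do it with VC theory and chaining.

### B. Subsequent work

Cai, Li, Lu and You [15] and Cai, Jiao, Lu and You [16] prove finite termination for related algorithms. Both papers quote [1, Thm. IV.1] for their initialization, so the correction below applies to that step.

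Chen and Maleki [17] obtain instance-optimal guarantees for thresholded amplitude flow, using an initialization with clipped weights. Xu and Eldar [18] study general weights for diagonal screening. They bound the missed signal energy through uniform concentration of the diagonal, which parallels the first half of our Lemma A.1.

## III. Preliminaries

Throughout, $n\ge2$ and $1\le s\le n$. The signal $x^*\ne0$ is fixed and has at most $s$ nonzero entries. The matrix $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and rows $a_i^\top$. We put $y=|Ax^*|$ and $\Phi=A/\sqrt m$.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and
$$\operatorname{dist}(x,x')=\min\{\|x-x'\|,\|x+x'\|\}.$$
The operations $|\cdot|$, $\operatorname{sign}$, $t_+=\max\{t,0\}$ and the product $\circ$ act entrywise, with $\operatorname{sign}(0)=0$. Logarithms are natural, and $g$ denotes a standard normal variable.

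For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere, and $\Phi_J$ consists of the columns of $\Phi$ in $J$. Vectors supported on $J$ are identified with elements of $\mathbb R^J$.

The map $H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. Since $H_k(b)$ is a closest $k$-sparse vector to $b$, the triangle inequality gives
$$\|H_k(b)-d\|\le2\|b-d\|\qquad\text{for every $k$-sparse }d. \tag{1}$$

## IV. Compressive phase retrieval

We recall the two stages of CoPRAM from [1].

> **Algorithm 1 (Initialization).**
> 1. Form $\phi^2=\frac1m\sum_i y_i^2$ and $M=\frac1m\sum_i y_i^2a_ia_i^\top$.
> 2. Let $\hat S$ index the $s$ largest diagonal entries of $M$.
> 3. Let $v$ be a unit leading eigenvector of the principal submatrix of $M$ on $\hat S$, padded with zeros.
> 4. Return $x^0=\phi v$.

> **Algorithm 2 (Descent).** For $t=0,1,2,\dots$:
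> 1. Put $u=\operatorname{sign}(Ax^t)\circ y/\sqrt m$ and $z=x^t$. Write $\mathrm{LS}(\Gamma)$ for the minimizer of $\|u-\Phi w\|$ over vectors $w$ supported on $\Gamma$.
> 2. Perform one or more CoSaMP passes, each consisting of
> $$\Omega=\operatorname{supp}H_{2s}\big(\Phi^\top(u-\Phi z)\big),\qquad \Gamma=\Omega\cup\operatorname{supp}z,\qquad z\leftarrow H_s(\mathrm{LS}(\Gamma)).$$
> 3. Put $x^{t+1}=\mathrm{LS}(\operatorname{supp}z)$.

### A. Initialization

For $\tau>0$, define
$$M^\tau=\frac1m\sum_{i=1}^m\min\{y_i^2,\tau\}\,a_ia_i^\top .$$
This matrix is our tool for analyzing Algorithm 1. It also defines a *clipped variant* of the algorithm, which uses $M^\tau$ in place of $M$, with $\tau$ the integer power of two in $[\phi^2,2\phi^2)$.

**Theorem IV.1.** *For every $\delta_0\in(0,1)$ there is a constant $C$ such that*
$$\operatorname{dist}(x^0,x^*)\le\delta_0\|x^*\|$$
*with probability at least $1-2/m$, in each of the following cases:*

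*(a) $x^0$ is the output of Algorithm 1, and $m\ge Cs\max\{s,\log\log n\}\log(mn)$;*

*(b) $x^0$ is the output of the clipped variant, and $m\ge Cs^2\log(mn)$.*

The proof is in Appendix A. For $s\ge\log\log n$, part (a) is [1, Thm. IV.1], whose failure probability is $8/m$. For scale, $\log\log n<4$ when $n\le10^{23}$.

### B. Descent to optimal solution

**Theorem IV.2.** *For every $\rho_0\in(0,1)$ there are constants $\delta_0\in(0,1)$ and $C,\gamma>0$ with the following property. If $m\ge Cs\log(en/s)$, then with probability at least $1-e^{-\gamma m}$, for all $s$-sparse $x^0$ with $\operatorname{dist}(x^0,x^*)\le\delta_0\|x^*\|$, Algorithm 2 satisfies*
$$\operatorname{dist}(x^{t+1},x^*)\le\rho_0\operatorname{dist}(x^t,x^*)\qquad\text{for all }t\ge0 .$$

The proof is in Appendix B. As in the proof in [1], the radius $\delta_0$ is a small constant; it cannot be taken arbitrarily close to $1$ (Remark C.1). We write $\log(en/s)$ for the $\log(n/s)$ of [1] so that the condition stays meaningful when $s$ is near $n$. The two are comparable for $s\le n/2$.

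The event in Theorem IV.2 covers all starting points at once, so both stages may use the same samples. Choosing $\delta_0$ from Theorem IV.2 and applying Theorem IV.1 gives the overall guarantee.

**Corollary IV.3.** *For every $\rho_0\in(0,1)$ there is a constant $C$ such that, in either case of Theorem IV.1, with probability at least $1-3/m$,*
$$\operatorname{dist}(x^t,x^*)\le\rho_0^{\,t}\|x^*\|\qquad\text{for all }t\ge0 .$$

### C. Very sparse signals

The term $\log\log n$ in Theorem IV.1(a) is necessary. With fewer samples, the single largest measurement can determine $\hat S$.

**Proposition IV.4.** *Let $n\to\infty$, with*
$$1\le s\le\log\log n,\qquad \log n\le m\le\tfrac15\,s\log n\log\log n .$$
*Let the nonzero entries of $x^*$ be $s$ copies of $s^{-1/2}$. With probability tending to one, the output of Algorithm 1 has support disjoint from that of $x^*$. If $s=1$ and $m/\log n\to\infty$, the same holds for all the iterates of Algorithm 2.*

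The proof is in Appendix C. If $s=o(\log\log n)$, the largest $m$ allowed here satisfies $m/(s^2\log(mn))\to\infty$. Hence no constant makes [1, Thm. IV.1] true in this range.

The discrepancy can be traced to the proof of [1, Lemma A.1]. That proof absorbs $\log^2(mp)/m$ into $\sqrt{\log(mp)/m}$, where $p=n-s$. This step needs $m$ to be at least of order $\log^3(mp)$.

## V. Discussion

Both stages of CoPRAM reduce to scalar concentration and a union bound. For the initialization, the union is over matrix entries. For the phase error, it is over the vertices of a polytope.

We have kept the arithmetic simple at the expense of the constants. In particular, our value of $\delta_0$ is much smaller than the numerical radii in [1] and [16]. We have not treated the extensions in [1] to noise, power-law decay and block sparsity.

## Appendix A. CoPRAM initialization

In Appendices A and B we rescale so that $\|x^*\|=1$. The first lemma is deterministic.

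**Lemma A.1.** *Let $M=\alpha I+\beta x^*x^{*\top}+E$ be symmetric, with $\beta>0$ and $|E_{jk}|\le\eta$ for all $j,k$. Then steps 2 and 3 of Algorithm 1 give*
$$\operatorname{dist}(v,x^*)^2\le8s\eta/\beta .$$

*Proof.* The trace of $M$ on $\hat S$ is at least its trace on a set of size $s$ containing $\operatorname{supp}x^*$. The matrix $E$ contributes at most $s\eta$ in absolute value to either trace. Hence
$$\beta\|x^*_{\hat S}\|^2\ge\beta-2s\eta .$$

Every unit vector $z$ supported on $\hat S$ satisfies $|z^\top Ez|\le\eta\|z\|_1^2\le s\eta$. Choose such a $z$ with $\langle z,x^*\rangle=\|x^*_{\hat S}\|$. The inequality $v^\top Mv\ge z^\top Mz$ gives
$$\beta\langle v,x^*\rangle^2\ge\beta\|x^*_{\hat S}\|^2-2s\eta\ge\beta-4s\eta .$$
Finally, $\operatorname{dist}(v,x^*)^2=2-2|\langle v,x^*\rangle|\le2-2\langle v,x^*\rangle^2$. ∎

Put $L=\log(mn)$ and $\beta_0=2\,\mathbb E[g^2\mathbf 1\{g^2\le1/2\}]>0$.

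**Lemma A.2.** *Fix $\tau\ge1/2$. Then $\mathbb EM^\tau=\alpha I+\beta x^*x^{*\top}$ with $\beta\ge\beta_0$. With probability at least $1-2/m^2$, every entry of $M^\tau-\mathbb EM^\tau$ has absolute value at most*
$$\eta=21\sqrt{L/m}+6\tau L/m .$$

*Proof.* Let $w(t)=\min\{t^2,\tau\}$. Write a row of $A$ as $a=gx^*+a'$, where $a'$ is centered, is independent of $g$, and has covariance $I-x^*x^{*\top}$. This gives the stated mean, with $\alpha=\mathbb Ew(g)$ and, by integration by parts,
$$\beta=\mathbb E[(g^2-1)w(g)]=\mathbb E[g\,w'(g)]=2\,\mathbb E[g^2\mathbf 1\{g^2\le\tau\}]\ge\beta_0 .$$

The entry $M^\tau_{jk}$ is the average of the independent variables $X_i=w(y_i)a_{ij}a_{ik}$. For integers $p\ge2$, Hölder's inequality gives
$$\mathbb E|X_i|^p\le\tau^{p-2}\,\mathbb E\big[y_i^4|a_{ij}|^p|a_{ik}|^p\big]\le\tau^{p-2}\,\mathbb Eg^{2p+4}\le\frac{p!}{2}\cdot105\cdot(3\tau)^{p-2}.$$
The last step uses $\mathbb Eg^8=105$ and $\mathbb Eg^{2p+4}/\mathbb Eg^{2p+2}=2p+3\le3p$ for $p\ge3$. Apply Bernstein's inequality (Theorem D.1) with $t=2L$, and take a union bound over the $n^2$ entries. ∎

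**Proof of Theorem IV.1.** Let $\sigma=\max\{s,\log\log n\}$ in case (a), and $\sigma=s$ in case (b). Write $m=qs\sigma L$, so that $q\ge C$. By taking $C$ large we may assume that $q$ and $m$ are large. All implied constants below are absolute. The quantity $\eta$ of Lemma A.2 satisfies
$$s\eta\le\frac{21}{\sqrt q}+\frac{6\tau}{q\sigma}. \tag{2}$$

Since $\mathbb Eg^{2p}\le\frac{p!}2\cdot3\cdot2^{p-2}$ for $p\ge2$, Theorem D.1 with $t=2L$ gives
$$|\phi-1|\le|\phi^2-1|=O(q^{-1/2}) \tag{3}$$
except with probability $2/m^2$.

*Case (a).* Take $\tau=4\log m$. Since $\mathbb P(g^2>\tau)\le e^{-\tau/2}=m^{-2}$, we have $M=M^\tau$ except with probability $1/m$. To bound $\tau$, note that $L\le\sqrt m+e^\sigma\le2e^\sigma\sqrt m$. Therefore
$$\sqrt m\le2q\sigma^2e^\sigma\le qe^{3\sigma},\qquad\text{and so}\qquad \tau\le8\log q+24\sigma .$$

*Case (b).* After rescaling, the level $\tau$ belongs to a fixed geometric progression of ratio $2$. By (3) it lies in $[1/2,3]$, which contains at most three terms of that progression. Apply Lemma A.2 to each of them.

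In both cases (2) gives $s\eta=O(q^{-1/2})$, and the total failure probability is at most $1/m+8/m^2\le2/m$. By Lemma A.1 and (3),
$$\operatorname{dist}(x^0,x^*)\le|\phi-1|+\sqrt{8s\eta/\beta_0}=O(q^{-1/4}).$$
This is at most $\delta_0$ when $C$ is a sufficiently large multiple of $\delta_0^{-4}$. ∎

## Appendix B. CoPRAM descent

At the iterate $x$, the input to CoSaMP is $u=\Phi x^*+\xi(x)$, where
$$\xi(x)=\frac1{\sqrt m}\big(\operatorname{sign}(Ax)\circ y-Ax^*\big)$$
is the *phase error*. We first show that it is a small fraction of $\|x-x^*\|$.

**Lemma B.1.** *Let $0<r\le1/4$ and $m\ge50r^{-3}s\log(en/s)$. With probability at least $1-e^{-r^3m/10}$, every $s$-sparse $x$ with $\|x-x^*\|\le r/2$ satisfies*
$$\|\xi(x)\|\le16\sqrt r\,\|x-x^*\| .$$

*Proof.* **A convex majorant.** Define
$$f(h)=\frac1{\sqrt m}\Big\|\big(2|Ah|-|Ax^*|\big)_+\Big\| .$$
This is the Euclidean norm of a vector of nonnegative convex functions, so $f$ is convex. Also $f(0)=0$.

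If $|\langle a_i,h\rangle|<y_i$, entry $i$ of $\xi(x^*+h)$ vanishes. Otherwise its magnitude is at most $2y_i/\sqrt m$, and $y_i\le2|\langle a_i,h\rangle|-y_i$. Thus
$$\|\xi(x^*+h)\|\le2f(h). \tag{4}$$

**One point.** Fix $h$ with $\|h\|=r$. For a row $a$, put $g=\langle a,x^*\rangle$. Then $\langle a,h\rangle=c_1g+c_2g'$, where $g'$ is an independent standard normal variable and $|c_1|,|c_2|\le r$. Since $r\le1/4$,
$$2|\langle a,h\rangle|-|g|\le2r|g'|-|g|/2 .$$
The density of $|g|$ is at most $1$, and $\mathbb E|g'|^3<1.6$. Hence
$$\mathbb Ef(h)^2\le\mathbb E\int_0^\infty\big(2r|g'|-t/2\big)_+^2\,dt=\frac{16}{3}r^3\,\mathbb E|g'|^3\le9r^3 .$$
So $\mathbb Ef(h)\le3r^{3/2}$. As a function of $A$, the quantity $f(h)$ is Lipschitz in the Frobenius norm, with constant $(2r+1)/\sqrt m\le3/(2\sqrt m)$. Gaussian concentration (Theorem D.2) gives
$$\mathbb P\big(f(h)>4r^{3/2}\big)\le e^{-r^3m/5}. \tag{5}$$

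**All points.** Let $k=\min\{2s,n\}$. In each $k$-dimensional coordinate subspace, choose a maximal $r$-separated subset of the sphere of radius $r$. Comparing volumes shows that it has at most $3^k$ points. By maximality, for every unit vector $w$ of the subspace there is a chosen point $p$ with $\|p-rw\|\le r$, that is, $\langle p,w\rangle\ge r/2$. By the separation theorem, the convex hull of the chosen points contains the ball of radius $r/2$ in that subspace.

Let $N$ be the union of these sets. Then
$$|N|\le\binom nk3^k\le(3en/s)^{2s}\le(en/s)^{5s}\le e^{r^3m/10}.$$
By (5), with the stated probability, $f\le4r^{3/2}$ on $N$. By convexity, the same bound holds on the convex hull of $N$.

Now let $h=x-x^*$, which we may assume is nonzero, and put $\lambda=2\|h\|/r\le1$. The vector $h/\lambda$ is $k$-sparse and has norm $r/2$, so it lies in that convex hull. Convexity and $f(0)=0$ give
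$$f(h)\le\lambda f(h/\lambda)\le8\sqrt r\,\|h\| .$$
Together with (4), this proves the lemma. ∎

The remaining step is deterministic and concerns only linear measurements. It uses the restricted isometry property
$$\|\Phi_J^\top\Phi_J-I\|\le\epsilon\qquad\text{whenever }|J|\le4s. \tag{6}$$

**Lemma B.2.** *Assume (6) with $\epsilon\le1/32$. Let $u=\Phi x^*+\xi$ with $\|\xi\|\le\epsilon D$. Started from any $s$-sparse $z$ with $\|z-x^*\|\le D$, steps 2 and 3 of Algorithm 2 return a vector within $68\epsilon D$ of $x^*$.*

*Proof.* Suppose that $|J|\le4s$ and that $x^*-w$ is supported on $J$. Since $u-\Phi w=\Phi(x^*-w)+\xi$ and $\|\Phi_J\|\le2$, condition (6) gives
$$\big\|[\Phi^\top(u-\Phi w)]_J-(x^*-w)\big\|\le\epsilon\|x^*-w\|+2\epsilon D. \tag{7}$$

First take $w=\mathrm{LS}(\Gamma)$ with $|\Gamma|\le3s$, and $J=\Gamma\cup\operatorname{supp}x^*$. By the normal equations, $\Phi^\top(u-\Phi w)$ vanishes on $\Gamma$. So the right side of (7) bounds $\|(x^*-w)_\Gamma\|$. Adding $\|(x^*-w)_{\Gamma^c}\|=\|x^*_{\Gamma^c}\|$ and rearranging, we obtain
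$$\|x^*-\mathrm{LS}(\Gamma)\|\le2\|x^*_{\Gamma^c}\|+4\epsilon D. \tag{8}$$

Now consider one pass. Put $d=x^*-z$, $b=\Phi^\top(u-\Phi z)$ and $J=\Omega\cup\operatorname{supp}d$. By (7), $\|b_J-d\|\le3\epsilon D$. The vector $b_\Omega$ is a best $2s$-term approximation of $b_J$, and $d-b_\Omega$ agrees with $x^*$ outside $\Gamma$. By (1),
$$\|x^*_{\Gamma^c}\|\le\|d-b_\Omega\|\le6\epsilon D .$$
By (8), $\mathrm{LS}(\Gamma)$ is within $16\epsilon D$ of $x^*$. By (1), the new $z$ is within $32\epsilon D\le D$ of $x^*$. The same argument therefore applies to every later pass.

Finally, (8) with $\Gamma=\operatorname{supp}z$ bounds the output error by $2\cdot32\epsilon D+4\epsilon D=68\epsilon D$. ∎

**Proof of Theorem IV.2.** Put $\epsilon=\rho_0/68$, $r=(\epsilon/16)^2$ and $\delta_0=r/2$. By Theorem D.3 and Lemma B.1, for suitable $C$ and $\gamma$, both (6) and the conclusion of Lemma B.1 hold with probability at least $1-e^{-\gamma m}$.

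On this event, suppose that $x^t$ is $s$-sparse and $D=\operatorname{dist}(x^t,x^*)\le\delta_0$. Negating $x^t$ negates $u$ and $x^{t+1}$, so we may assume $D=\|x^t-x^*\|$. Lemma B.1 gives $\|\xi(x^t)\|\le\epsilon D$. Lemma B.2 then gives $\|x^{t+1}-x^*\|\le\rho_0D$. Since $x^{t+1}$ is $s$-sparse, the theorem follows by induction. ∎

**Remark B.3.** The listing in [1, Algorithm 5] sets the first residual to $u$, whereas a warm start calls for $u-\Phi x^t$. The theorem also holds for the literal listing if at least two passes are made; the analysis in [1] takes five. Indeed, the first pass still has $\Gamma\supseteq\operatorname{supp}x^t$, so $\|x^*_{\Gamma^c}\|\le D$. By (8) and (1), it ends within $5D$ of $x^*$. Apply Lemma B.2 to the remaining passes with $5D$ in place of $D$, and take $\epsilon=\rho_0/340$.

## Appendix C. Necessity of the hypotheses

**Proof of Proposition IV.4.** Let $S=\operatorname{supp}x^*$, and let $i_0$ be the index of the largest $y_i$. Note that $s^3/m\to0$, and that the columns of $A$ outside $S$ are independent of $y$. Each of the following holds with probability tending to one.

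1. $M_{jj}\le1+3/s$ for all $j\in S$. These entries have mean $1+2/s$ and variance at most $105/m$, so Chebyshev's inequality bounds the failure probability by $105s^3/m$.

2. $\sum_iy_i^4\le4m$ and $\phi^2\ge1-1/(4s)$, again by Chebyshev's inequality. Then $y_{i_0}^2\le2\sqrt m$, so $\frac1m\sum_{i\ne i_0}y_i^2\ge1-1/(2s)$ for large $n$.

3. $y_{i_0}^2\ge\log m$, and at least $s$ indices $j\notin S$ satisfy $a_{i_0j}^2\ge\log n$. Indeed, $\mathbb P(g^2\ge\log K)=K^{-1/2-o(1)}$ as $K\to\infty$. The relevant counts are therefore binomial with means $m^{1/2-o(1)}$ and $n^{1/2-o(1)}$.

Let $T$ consist of the first $s$ indices in item 3. Condition on $y$ and on row $i_0$, with items 2 and 3 in force. For $j\in T$, the sum $\frac1m\sum_{i\ne i_0}y_i^2a_{ij}^2$ has conditional mean at least $1-1/(2s)$ and conditional variance at most $8/m$. Except with probability $32s^3/m$, all $s$ of these sums are at least $1-1/s$. In that case
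$$M_{jj}\ge1-\frac1s+\frac{\log m\log n}{m}\ge1+\frac4s\qquad(j\in T).$$
Every index in $T$ thus outranks every index in $S$, and $\hat S\cap S=\emptyset$.

Now let $s=1$ and $m/\log n\to\infty$. Write $\mathbf e_j$ for the standard basis vectors, and assume $x^*=\mathbf e_1$. For $j\ne1$, put $u^j=\operatorname{sign}(A\mathbf e_j)\circ y/\sqrt m$. The quantity
$$(\Phi^\top u^j)_k=\frac1m\sum_ia_{ik}\operatorname{sign}(a_{ij})\,|a_{i1}|$$
has mean $2/\pi$ if $k=j$, and mean $0$ otherwise. Its summands have $p$th absolute moments at most $\mathbb Eg^{2p}$. By Theorem D.1 with $t=3\log n$, all these quantities are within $o(1)$ of their means, with probability tending to one. By Theorem D.3, we may also assume (6) with $\epsilon=o(1)$.

For the input $u^j$, it follows that $\mathrm{LS}(\Gamma)=\frac2\pi\mathbf e_j+o(1)$, uniformly over $j\ne1$ and over sets $\Gamma\ni j$ with $|\Gamma|\le3$. If $x^t$ is a nonzero multiple of $\mathbf e_j$, then $u=\pm u^j$, so every pass retains the index $j$. Hence $x^{t+1}$ is again a nonzero multiple of $\mathbf e_j$. ∎

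**Remark C.1.** Contraction fails for radii close to $1$. Take $n=s=2$ and $x^*=(1,0)$, and let $m\to\infty$. One step of Algorithm 2 from a fixed $x\ne0$ converges almost surely to
$$F(x)=\mathbb E\big[\operatorname{sign}(\langle a,x\rangle)\,|\langle a,x^*\rangle|\,a\big].$$
The map $F$ is continuous and depends only on the direction of $x$. Moreover, $F((0,1))=(0,2/\pi)$ has distance greater than $1$ from $\pm x^*$. So for $\theta$ slightly below $\pi/2$, the point $x=\cos\theta\,(\cos\theta,\sin\theta)$ satisfies
$$\operatorname{dist}(x,x^*)=\sin\theta<1<\operatorname{dist}(F(x),x^*).$$

## Appendix D. Supplementary theorems

**Theorem D.1** (Bernstein's inequality [19, Thm. 2.10]). *Let $X_1,\dots,X_m$ be independent and identically distributed, with $\mathbb E|X_1|^p\le\frac{p!}2\nu c^{p-2}$ for all integers $p\ge2$. Then for $t>0$,*
$$\mathbb P\left(\Big|\frac1m\sum_iX_i-\mathbb EX_1\Big|>\sqrt{\frac{2\nu t}m}+\frac{ct}m\right)\le2e^{-t}.$$

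**Theorem D.2** (Gaussian concentration [19, Thm. 5.6]). *If $F$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2K^2)}$ for $t>0$.*

**Theorem D.3** (Restricted isometry [8, Thm. 9.2]). *For every $\epsilon\in(0,1)$ there are $C,c>0$ such that, if $m\ge Cs\log(en/s)$, then (6) holds with probability at least $1-2e^{-cm}$.*
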